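# Hard Preference Sampling without a Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard Preference Sampling (HPS) replaces a softmax loss over $n$ responses by a comparison with one dispreferred response, drawn with probability proportional to $e^{\gamma r_{\rm est}}$. The value of $\gamma$ that matches human choices is unknown and may differ between prompts. We ask whether one sampler can be statistically efficient for every $\gamma$ at once. The HPS sampler cannot, however its temperature is randomized. We construct one that can: a single dispreferred response retains at least $1/36$ of the Fisher information of the full softmax loss, for every $n$, every score vector, every temperature and every direction in reward space. With $K$ dispreferred responses and $n\ge2(K+1)$, the minimax fraction of information lost by the corrected softmax loss is $\Theta(\min\{K^{-2/3},\log(n/K)/K\})$. If the loss, but not the sampler, may use $\gamma$, it is $\Theta(1/K)$. With two scores and two unknown coefficients, no sampler improves on the worst-case guarantee of uniform sampling by more than a constant factor.

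## 1 Introduction

A preference dataset may contain many responses per prompt, and each response used in training costs a pass through a language model. HPS (Zou et al., 2025) keeps the preferred response, which we call the *winner*, and samples one *negative* with probability proportional to $e^{\gamma r_{\rm est}}$. Here $r_{\rm est}$ is a score annotated before training.

The temperature $\gamma$ is hard to choose. If human choices follow a softmax of the scores at a known temperature, then $K$ negatives from that softmax retain a fraction $K/(K+1)$ of the information. However, a score may describe the shape of the reward well while its scale is wrong by a different factor on each prompt. Zou et al. sweep $\gamma$ from $-5$ to $5$ during training. This raises a question: *does the sampler need to know the temperature at all?*

**Contributions.** We answer this question with a new sampler and with lower bounds.

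Firstly, we show that samplers which choose candidates without looking at the winner, including that of HPS, have worst-case efficiency $O(K/\log n)$.

Secondly, we introduce *envelope sampling*. It places the responses on a line, giving each a length equal to its largest choice probability over all temperatures, and draws the negative near the winner. Its efficiency with one negative is bounded below by an absolute constant.

Thirdly, we determine the minimax information loss of the corrected softmax up to constant factors. For large $n$, an unknown temperature changes the rate from $1/K$ to $K^{-2/3}$. Reweighting the loss after sampling restores $1/K$.

Finally, we show that constant efficiency is impossible if only the order of the rewards is known, or if two coefficients are unknown.

## 2 Related Work

The correction that makes a sampled softmax consistent is due to McFadden (1978). The efficiency $K/(K+1)$ is classical in matched case-control studies (Ury, 1975). Overgoor et al. (2020) point out that the ideal sampling probabilities depend on the parameters being estimated, and discuss proxies. Our use of one point per stratum follows counter-matching (Langholz & Borgan, 1995).

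For ranking-based noise-contrastive estimation, Ma & Collins (2018) bound the excess asymptotic covariance by $C/\sqrt K$, where $C$ depends on a fixed model with bounded scores and on the noise law. Bamler & Mandt (2020) fit the negative distribution with an auxiliary model, and Chehab et al. (2022) study optimal noise for a given data distribution. Ceylan & Gutmann (2018) draw noise near the observed point. Our one-negative loss has their form; the new elements are the coordinate that defines "near" and the uniform guarantee.

In alignment, Chen et al. (2025) select negatives by evaluating the current policy on all candidates, and Pukdee et al. (2026) study the rewards learned from best-of-$N$ data. We know of no earlier constant efficiency bound that is uniform in the number of responses, the scores and an unknown temperature.

Our proofs use several classical tools: the maximum-likelihood envelope (Shtarkov, 1987), Chernoff's bound, the discrete Hardy inequality (see Miclo, 1999), and the squared-sine window that minimizes Fisher information on an interval (see Bickel, 1981).

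## 3 Preliminaries

**Preference Modeling.** Fix a prompt with responses $1,\dots,n$ and rewards $r\in\mathbb R^n$. Under the Plackett–Luce model, the winner $I$ has law $p(i)\propto e^{r_i}$. Our benchmark is the full softmax loss $-\log p(I)$, from which HPS starts. Its Fisher information in a direction $f\in\mathbb R^n$ is $\operatorname{Var}f(I)$.

**Samplers and Losses.** A *sampler with budget $K$* draws a record $W$ from a density $Q(\cdot\mid I)$ that does not depend on $r$. The record specifies a set $S\ni I$ with $|S|\le K+1$.

A *loss* $\ell(r;I,W)$ depends on $r$ only through $(r_i)_{i\in S}$ and has bounded first and second derivatives. It is *consistent* if $\mathbb E_r\nabla\ell(r)=0$ for all $r$.

**Efficiency.** Let $\psi_f=-\langle\nabla\ell,f\rangle$. Differentiating the consistency identity gives $\mathbb E f^\top\nabla^2\ell f=\operatorname{Cov}(\psi_f,f(I))$. The sandwich variance in direction $f$ is therefore $\mathbb E\psi_f^2/\operatorname{Cov}(\psi_f,f(I))^2$. Comparing it with the benchmark variance $1/\operatorname{Var}f(I)$, we define

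$$\operatorname{eff}(p)=\inf_{f\text{ nonconstant}}\operatorname{Corr}^2(\psi_f,f(I)),$$

where the correlation is zero if $\psi_f=0$. Taking the worst direction makes guarantees independent of the reward architecture.

**Corrected Softmax.** McFadden's loss is the conditional likelihood loss

$$\ell=-\log\frac{e^{r_I}Q(W\mid I)}{\sum_{j\in S}e^{r_j}Q(W\mid j)}.$$

It is convex in $r$ and consistent, with $\psi_f=f(I)-\mathbb E[f(I)\mid W]$. Hence

$$\operatorname{eff}(p)=\inf_f\frac{\mathbb E\operatorname{Var}(f(I)\mid W)}{\operatorname{Var}f(I)}=1-\sup_f\frac{\operatorname{Var}\mathbb E[f(I)\mid W]}{\operatorname{Var}f(I)}.\tag{1}$$

## 4 Methodology

**Task Definition.** We are given scores $z_i=r_{\rm est}(x,y_i)$ and, optionally, known reward offsets $b_i$. Put

$$p_\gamma(i)\propto e^{b_i+\gamma z_i},\qquad\gamma\in\mathbb R.$$

The HPS setting is $b=0$. Offsets also cover a calibrated helpfulness score combined with a safety score of unknown weight. We seek one sampler, built from $(b,z)$, whose efficiency is large at every $p_\gamma$. Proposition 2 extends the corrected-softmax guarantees to scores with errors.

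### 4.1 Motivation: Analysis of the HPS Sampler

Call a sampler *blind* if $S\subseteq D\cup\{I\}$ for a random set $D$ that is independent of $I$ and has $|D|\le2K$.

The HPS sampler is blind. At any temperature, it can be simulated by drawing two responses without replacement and keeping the first that is not the winner. It stays blind if the draw is repeated $K$ times, or if the temperature is drawn at random from a schedule.

**Proposition 1.** *For any blind sampler, in each case below there is a $\gamma>0$ at which the bound holds for every consistent loss.*

*(a) If $b=0$ and $z_i=-i$, then $\operatorname{eff}(p_\gamma)\le8K/\lfloor\log_2n\rfloor$.*

*(b) If $b_i=-i^2$ and $z_i=i$, then $\operatorname{eff}(p_\gamma)\le4K/n$.*

The proof is in Appendix A.2. A blind sampler must divide its budget among all temperatures. The winner itself carries information about the temperature, and our sampler uses it.

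### 4.2 Envelope Sampling for Alignment

**The Envelope Line.** Sort the responses so that $z_1\ge\dots\ge z_n$, and define

$$m_i=\sup_{\gamma\in\mathbb R}p_\gamma(i).$$

Since $\log p_\gamma(i)$ is concave in $\gamma$, each $m_i$ is found by a one-dimensional concave maximization.

Place consecutive intervals of lengths $m_1,\dots,m_n$ on the real line, and draw $T$ uniformly from the winner's interval. Under rewards $r$, its density $\rho_r$ equals $p(i)/m_i$ on interval $i$ and zero elsewhere. We identify a point with the response whose interval contains it. Points outside all intervals are discarded.

**One Negative.** Draw $T'=T+\xi$ with $\xi$ uniform on $[-4,4]$, and let $W$ be the unordered pair $\{T,T'\}$. If $T'$ belongs to response $j$, the corrected softmax is

$$\ell_2(T,T')=\log\Big(1+\frac{\rho_r(T')}{\rho_r(T)}\Big)=\log\Big(1+\frac{m_I}{m_j}e^{r_j-r_I}\Big).\tag{2}$$

This is a Bradley–Terry loss with a precomputed offset. If $T'$ is discarded or $j=I$, the gradient is zero. Our bounds account for these wasted draws.

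**Several Negatives.** Cut the line into cells of length $\delta$, indexed by the integers, and let $J$ be the cell containing $T$. Put $t_J=T$, and draw an independent uniform point $t_j$ in every other cell. Independently, draw $A\in\{1,\dots,K+1\}$ with probabilities

$$\phi_a=\frac{2}{K+2}\sin^2\frac{\pi a}{K+2}.$$

Set $U=J-A$ and keep the responses at $t_{U+1},\dots,t_{U+K+1}$. For the record $W=(U,\mathbf t)$, the corrected softmax is, up to a term independent of $r$,

$$\ell=-\log\frac{\phi_A\,\rho_r(T)}{\sum_{a=1}^{K+1}\phi_a\,\rho_r(t_{U+a})}.\tag{3}$$

The softmax normalizer cancels in (2) and (3). Neither the samplers nor these losses use $\gamma$.

## 5 Theoretical Analysis

We first analyze one negative, then general budgets, and then weaker forms of side information.

### 5.1 Single-Sample Efficiency Analysis

**Theorem 1.** *For all $n$, $b$, $z$ and $\gamma$, envelope sampling with one negative and the loss (2) satisfies*

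$$\operatorname{eff}(p_\gamma)\ge1/36.$$

The proof is in Appendix A.3. Its key step is that, on the envelope line, Chernoff's bound says that the density at a point dominates the whole tail beyond it. Hence steps of constant length meet no bottleneck at any temperature. The proof also shows that this one proposal gives a Metropolis–Hastings chain with spectral gap at least $1/18$ for every $p_\gamma$.

The scores need not be exact, as Appendix A.4 shows.

**Proposition 2.** *Let $p(i)\propto p_\gamma(i)e^{e_i}$, where $\max_ie_i-\min_ie_i\le\varepsilon$. For any sampler with the corrected softmax,*

$$\operatorname{eff}(p)\ge e^{-\varepsilon}\operatorname{eff}(p_\gamma),\qquad1-\operatorname{eff}(p)\le e^{\varepsilon}\big(1-\operatorname{eff}(p_\gamma)\big).$$

To interpret these results, consider a smooth, well-specified reward model. Suppose that on each prompt the true reward is an affine function of $r_{\rm est}$, with arbitrary prompt-dependent coefficients, plus an error of range at most $\varepsilon$. Take $f(i)=v^\top\nabla_\theta r_\theta(x,y_i)$ in (1) and sum over prompts. The information matrices then satisfy

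$$\mathcal I_{\text{one negative}}\succeq\frac{e^{-\varepsilon}}{36}\,\mathcal I_{\text{full softmax}}.$$

The factor depends on neither $n$, the parameter dimension, nor the range of the rewards.

### 5.2 Multi-Sample Efficiency Analysis

For $b=0$ and the corrected softmax, define the minimax information loss

$$\eta^*(n,K)=\sup_z\ \inf_{\text{samplers with budget }K}\ \sup_\gamma\big(1-\operatorname{eff}(p_\gamma)\big).$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $K\ge1$ and $n\ge2(K+1)$,*

$$c\min\Big\{K^{-2/3},\frac{\log(n/K)}K\Big\}\le\eta^*(n,K)\le\min\Big\{28K^{-2/3},\frac{96\log(n/K)}K\Big\}.$$

*The upper bound $28K^{-2/3}$ also holds with arbitrary offsets. The lower bound already holds for $z_i=-i$ and $\gamma\ge0$.*

The proof is in Appendix A.5. The exponent comes from two competing costs. A window of length $\lambda$ reveals the winner's rough location, at cost $\lambda^{-2}$. Spreading $K$ points over the window costs $\lambda/K$. The costs balance at $\lambda\asymp K^{1/3}$, and the lower bound shows that no sampler avoids this tradeoff.

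The temperature is sometimes available after the negatives have been chosen. A different loss can then do better.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $n,b,z,K$, one sampler with budget $K$ has the following property. For every $\gamma$, some consistent loss, convex in $r$, satisfies*

$$1-\operatorname{eff}(p_\gamma)\le C/K.$$

Appendix A.6 constructs the loss as a weighted sum of terms (2). It remains consistent when its weights use the wrong temperature. The order $1/K$ is optimal for $n\ge2(K+1)$, even if the sampler knows $\gamma$; see (6).

### 5.3 Side Information Analysis

**Theorem 4.** *Let $1\le K<n$.*

*(a) If $n\ge16$, then for every sampler there are rewards $r_1>\dots>r_n$ at which every consistent loss has efficiency at most $CK\log\log n/\log n$, for an absolute constant $C$.*

*(b) There are $u,v\in\mathbb R^n$ such that, for every sampler, some $r=\gamma_1u+\gamma_2v$ with $\gamma_1,\gamma_2>0$ gives every consistent loss efficiency at most $3K/n$. Conversely, uniform sampling with the corrected softmax has efficiency at least $K/(n-1)$ at all rewards.*

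The proof is in Appendix A.7. Part (a) shows that Theorem 1 needs the values of the scores, not only their ranks. Part (b) shows that, for a fixed budget, a second unknown coefficient lowers the best guarantee from a constant to order $1/n$.

## 6 Conclusion

Hard negatives can be sampled efficiently without choosing a temperature, provided that hardness means proximity to the winner on the envelope line. One negative then retains a constant fraction of the softmax information. With many responses, the corrected softmax approaches full efficiency at the minimax rate $K^{-2/3}$.

**Limitations.** We report no experiments. We assume Plackett–Luce winners, as in the theory of HPS, which excludes winners chosen deterministically by the score. The benchmark uses the winner and not the complete ranking. Our samplers, including those in the lower bounds, do not query the model being trained. The example in Theorem 4(b) uses exponentially spread scores.

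The constants are not optimized. If $M=\sum_im_i<18$, drawing $T'$ uniformly from the whole envelope line gives the better guarantee $1/(2M)$.

## A Theoretical Analysis

We regard a direction $f$ as a step function on the envelope line, equal to zero outside it, so that $f(T)=f(I)$. We ignore null sets.

### A.1 Geometry of the Envelope Line

**Lemma 1.** *Fix $\gamma$, and let $\rho$ be the density of $T$ under $p_\gamma$. Then $\rho\le1$. For a suitable choice of origin, $\rho$ is nonincreasing on $(0,\infty)$ and*

$$\int_t^\infty\rho\le\rho(t)\qquad(t>0).$$

*The mirror statements hold on $(-\infty,0)$.*

*Proof.* Since $p_{\gamma+\lambda}(i)=p_\gamma(i)/\mathbb E_\gamma e^{\lambda(z_I-z_i)}$, the value of $\rho$ on interval $i$ is

$$\frac{p_\gamma(i)}{m_i}=\inf_{\lambda\in\mathbb R}\mathbb E_\gamma e^{\lambda(z_I-z_i)}\le1.$$

Put the origin at the right end of the last interval with $z_i\ge\mathbb E_\gamma z_I$. For an interval to its right, Jensen's inequality shows that every $\lambda>0$ gives a value at least one. The infimum can therefore be restricted to $\lambda\le0$.

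For each such $\lambda$, the expectation is nonincreasing in $i$ and is at least $\mathbb P(z_I\le z_i)\ge\sum_{k\ge i}p_\gamma(k)$. Both properties pass to the infimum. On the left of the origin, use $\lambda\ge0$. ∎

The origin depends on $\gamma$, but the samplers do not depend on the origin.

The tail $F(t)=\int_t^\infty\rho$ satisfies $F'\le-F$ for $t>0$. Also, $\rho(t+1)\le F(t)$ by monotonicity. Thus, for $t>0$ and $x\ge0$,

$$F(t+x)\le e^{-x}\rho(t),\quad\rho(t+x)\le e^{1-x}\rho(t),\quad\mathbb P(|T|>x)\le e^{-x},\quad\rho(\pm x)\le e^{1-x}.\tag{4}$$

The first two inequalities also have mirror versions.

### A.2 Proof for Proposition 1

**Lemma 2.** *Let $\beta=p(B)\in(0,1)$ and $H=\{S\cap B\ne\emptyset\}$. Every consistent loss satisfies*

$$\operatorname{eff}(p)\le\frac{1-\beta/\mathbb P(H)}{1-\beta}=\frac{\mathbb P(H\mid I\notin B)}{\mathbb P(H)}\le\frac{\mathbb P(H\mid I\notin B)}{\beta}.\tag{5}$$

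*Proof.* Take $f=\mathbf 1_B$. Then $\psi_f$ has mean zero and vanishes outside $H$. With $a=\beta/\mathbb P(H)$,

$$\operatorname{Cov}(\psi_f,f(I))=\mathbb E[\psi_f(f(I)-a\mathbf 1_H)].$$

Since $\{I\in B\}\subseteq H$, we have $\mathbb E(f(I)-a\mathbf 1_H)^2=\beta-\beta^2/\mathbb P(H)$. Apply Cauchy–Schwarz and use $\operatorname{Var}f(I)=\beta(1-\beta)$. ∎

For uniform $p$, some singleton $B$ has $\mathbb P(H)\le(K+1)/n$. Hence, for every sampler and consistent loss, and $n\ge2(K+1)$,

$$1-\operatorname{eff}(\text{uniform})\ge\frac{n-K-1}{(K+1)(n-1)}\ge\frac1{2(K+1)}.\tag{6}$$

*Proof of Proposition 1.* (a) For an integer $1\le s\le n/2$, let $g_s(i)\propto2^{-i/s}$. This is $p_\gamma$ at $\gamma=(\log2)/s$. For $B_s=\{s+1,\dots,2s\}$,

$$g_s(B_s)=\frac{1/4}{1-2^{-n/s}}\in[1/4,1/3].\tag{7}$$

As $s$ ranges over powers of two, we obtain $\lfloor\log_2n\rfloor$ disjoint blocks. One of them meets $D$ with probability at most $2K/\lfloor\log_2n\rfloor$. Apply (5) to that block under $g_s$.

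(b) Some $j$ lies in $D$ with probability at most $2K/n$. At $\gamma=2j$ we have $p_\gamma(i)\propto e^{-(i-j)^2}$, so $p_\gamma(j)\ge1/2$. Apply (5) to $\{j\}$. ∎

### A.3 Proof for Theorem 1

*Proof.* For $0<t-s\le4$, the record $\{s,t\}$ has density $(\rho(s)+\rho(t))/8$. Given this record, $T$ equals $s$ or $t$ with odds $\rho(s):\rho(t)$. Therefore

$$\mathbb E\operatorname{Var}(f(T)\mid W)=\frac18\iint_{0<t-s\le4}\frac{\rho(s)\rho(t)}{\rho(s)+\rho(t)}(f(t)-f(s))^2\ge\frac{\mathcal D}{16},$$

where

$$\mathcal D=\iint_{0<t-s\le4}\min\{\rho(s),\rho(t)\}(f(t)-f(s))^2.$$

Subtract a constant from $f$ so that $\int_{-2}^2f\rho=0$. Let $N_{\rm in}$ and $N_{\rm out}$ be the integrals of $f^2\rho$ over $[-2,2]$ and its complement.

**Central pairs.** Since $\rho\le1$, we have $\min\{\rho(s),\rho(t)\}\ge\rho(s)\rho(t)$. Pairs inside $[-2,2]$ thus contribute to $\mathcal D$ at least

$$\mathbb P(|T|\le2)N_{\rm in}\ge(1-e^{-2})N_{\rm in}.$$

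**Tail pairs.** For $t>2$, use the points $s\in[(t-4)_+,(t-4)_++2]$. They satisfy $0\le s<t$ and $t-s\le4$, so the minimum equals $\rho(t)$.

Fix $s$ and consider the $\rho$-mass of the points $t$ that use it. For $s\le2$, this mass is at most $F(s)\le\rho(s)$. For $s>2$, it is at most $F(s+2)\le e^{-2}\rho(s)$. By the inequality $(x-y)^2\ge x^2/4-y^2/3$, these pairs and their mirror images contribute at least

$$\tfrac12N_{\rm out}-\tfrac13\big(N_{\rm in}+e^{-2}N_{\rm out}\big).$$

The central and tail pairs are disjoint. Hence

$$\mathcal D\ge\big(\tfrac23-e^{-2}\big)N_{\rm in}+\big(\tfrac12-\tfrac13e^{-2}\big)N_{\rm out}\ge\tfrac49\operatorname{Var}f(T),$$

and (1) gives the theorem. ∎

The Metropolis–Hastings chain with this proposal has Dirichlet form $\mathcal D/8$, which gives the gap $1/18$.

If $T'$ is instead uniform on the envelope line, the first identity holds over all pairs, with $M$ in place of $8$. Then $\rho(s)+\rho(t)\le2$ gives efficiency at least $1/(2M)$.

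### A.4 Proof for Proposition 2

*Proof.* For some $a>0$, we have $ap_\gamma\le p\le ae^\varepsilon p_\gamma$. Both

$$\mathbb E\operatorname{Var}(f(I)\mid W)=\min_g\mathbb E(f(I)-g(W))^2\quad\text{and}\quad\operatorname{Var}f(I)=\min_c\mathbb E(f(I)-c)^2$$

are minima of linear functions of $p$ with nonnegative coefficients. Passing from $p_\gamma$ to $p$ therefore multiplies each by a factor in $[a,ae^\varepsilon]$. This proves the first claim.

For the second, center $f$ and substitute $\nu_i=p(i)f(i)$ in (1):

$$1-\operatorname{eff}(p)=\sup_{\nu\ne0,\ \sum_i\nu_i=0}\ \frac{\displaystyle\int\frac{(\sum_i\nu_iQ(w\mid i))^2}{\sum_ip(i)Q(w\mid i)}\,dw}{\sum_i\nu_i^2/p(i)}.$$

For fixed $\nu$, the numerator and denominator each change by a factor in $[e^{-\varepsilon}/a,1/a]$. ∎

### A.5 Proof for Theorem 2

*Proof of the upper bounds.* Consider the sampler of (3) with $\delta<1/3$, and put $w_j=\delta\rho(t_j)$ and $Z=\sum_jw_j$. Only finitely many $w_j$ are nonzero.

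Let $\mathbb E_0$ denote expectation when all the $t_j$ are independent and uniform in their cells. Relative to this law, $(\mathbf t,J=j)$ has density $w_j$. Thus $\mathbf t$ has density $Z$, and $\mathbb P(J=j\mid\mathbf t)=w_j/Z$.

**Step 1: revealing the points.** By Lemma 1, each set $\{\rho>y\}$ is an interval. If its length is $\lambda$, it contains at least $\lambda/\delta-2$ whole cells. Integrating over $y\in(0,1)$ gives $Z\ge1-2\delta$.

Let $\mathbb Ef(T)=0$. Under $\mathbb E_0$, the sum $\sum_jw_jf(t_j)$ has mean zero and independent terms. Hence

$$\operatorname{Var}\mathbb E[f(T)\mid\mathbf t]=\mathbb E_0\frac{(\sum_jw_jf(t_j))^2}{Z}\le\frac{\delta\int f^2\rho^2}{1-2\delta}\le\frac{\delta}{1-2\delta}\operatorname{Var}f(T).\tag{8}$$

**Step 2: a Hardy inequality.** Fix $\mathbf t$ and suppose $t_j>0$. Then $w_{j+1}\le w_j$. For $k\ge j+2$, the weight $w_k$ is at most the $\rho$-mass of cell $k-1$. Lemma 1 gives

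$$\sum_{k\ge j}w_k\le2w_j+F(t_j)\le hw_j,\qquad h=2+1/\delta.$$

The mirror bound holds for $t_j<0$. Of the two points adjacent to the origin, let $j_*$ index one with the larger weight. Then $w$ is nonincreasing as we move away from $j_*$.

For any sequence $G$ with $G_{j_*}=0$,

$$\sum_{j>j_*}w_jG_j^2=\sum_{j>j_*}\Big(\sum_{k\ge j}w_k\Big)(G_j^2-G_{j-1}^2)\le2h\sum_{j>j_*}w_j|G_j|\,|G_j-G_{j-1}|.$$

Here we used $x^2-y^2\le2x(x-y)$. Apply Cauchy–Schwarz and add the mirror inequality. Since variances are unchanged by constants, every sequence $G$ satisfies

$$\operatorname{Var}(G_J\mid\mathbf t)\le\frac{4h^2}{Z}\sum_j\min(w_j,w_{j+1})(G_{j+1}-G_j)^2.\tag{9}$$

**Step 3: revealing the window.** We continue to condition on $\mathbf t$. Put $\alpha=\pi/(K+2)$ and $q_j(u)=\sqrt{\phi_{j-u}}$, with $\phi$ zero outside its range. These are unit vectors. The identity $\sin((a-1)\alpha)+\sin((a+1)\alpha)=2\cos\alpha\sin(a\alpha)$ gives $\langle q_j,q_{j+1}\rangle=\cos\alpha$.

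For a function $g$, let $G_j$ and $V_j$ be the mean and variance of $g(j-A)$. Then

$$(G_{j+1}-G_j)\cos\alpha=\langle(g-G_j)q_j,q_{j+1}\rangle-\langle(g-G_{j+1})q_{j+1},q_j\rangle.$$

The vector $(g-G_j)q_j$ has norm $\sqrt{V_j}$ and is orthogonal to $q_j$. So the first inner product has absolute value at most $\sqrt{V_j}\sin\alpha$. Treating the second in the same way yields

$$(G_{j+1}-G_j)^2\le2(V_j+V_{j+1})\tan^2\alpha.$$

By (9), $\operatorname{Var}G_J\le\kappa\,\mathbb EV_J$, where $\kappa=16h^2\tan^2\alpha$. Since $\operatorname{Var}g(U)=\operatorname{Var}G_J+\mathbb EV_J$, the map $g\mapsto\mathbb E[g(U)\mid J]$ has squared norm at most $\kappa/(1+\kappa)$ on centered functions. Its adjoint is conditional expectation given $U$, and has the same norm. Consequently,

$$\mathbb E\operatorname{Var}(f(T)\mid U,\mathbf t)\ge\frac{\mathbb E\operatorname{Var}(f(T)\mid\mathbf t)}{1+\kappa}.$$

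We have $\tan\alpha\le\alpha/(1-2\alpha/\pi)=\pi/K$. Together with (8), this gives

$$1-\operatorname{eff}(p_\gamma)\le\frac{\delta}{1-2\delta}+\frac{16\pi^2(2+1/\delta)^2}{K^2}.$$

Take $\delta=7K^{-2/3}$. If $\delta<1/4$, the right side is at most $(14+36\pi^2/49)K^{-2/3}\le28K^{-2/3}$. Otherwise $28K^{-2/3}\ge1$ and the bound is trivial. This argument allows arbitrary offsets.

**Step 4: the logarithmic bound.** Let $b=0$. The bound is trivial for $K<4$, so assume $K\ge4$. Since $p_\gamma(i)$ is monotone in $i$,

$$m_i\le\max\{1/i,\ 1/(n+1-i)\}.$$

Put $k=\lfloor K/4\rfloor$ and $\delta=8\log(n/k)/K$. Intervals $k+1,\dots,n-k$ have total length at most $2\log(n/k)$, so they meet at most $K/4+2$ cells. All the points $t_j$ together therefore hit at most $2k+K/4+2\le K+1$ responses.

We can thus omit the window and take $W=\mathbf t$. By (8), the information loss is at most $3\delta$; this is trivial if $\delta\ge1/3$. Finally, $k\ge K/8$ and $n\ge2K$ imply $\log(n/k)\le4\log(n/K)$. ∎

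*Proof of the lower bound.* Take $z_i=-i$ and any sampler. Let $\eta=\sup_{\gamma\ge0}(1-\operatorname{eff}(p_\gamma))$. By (6), $\eta\ge1/(2(K+1))$. Put

$$L=\Big\lfloor\log_2\frac n{K+1}\Big\rfloor-1,\qquad s_l=2^l(K+1)\quad(1\le l\le L).$$

Since $\log_2(n/K)\le L+3$, inequality (6) settles the case $L=0$. Assume $L\ge1$. Let $P_l$ be the law of $W$ under $g_{s_l}$, and write $B^l=B_{s_l}$, using the notation of Appendix A.2.

**Each temperature needs many responses from its block.** Under $p=g_{s_l}$, let $\pi_i=\mathbb P(I=i\mid W)$. For $i\in B^l$, monotonicity gives $p(i)\le1/s_l\le\eta$. Applying (1) to $\mathbf 1_{\{i\}}$ gives

$$\mathbb E\pi_i^2\le p(i)^2+\eta p(i)\le2\eta p(i).$$

Let $x=3/(128\eta)$ and $\mathcal A_l=\{|S\cap B^l|\ge x\}$. The posterior $\pi$ is supported on $S$. By (7) and Cauchy–Schwarz,

$$\frac14\le\mathbb E\sum_{i\in B^l}\pi_i\le P_l(\mathcal A_l)+\Big(x\sum_{i\in B^l}\mathbb E\pi_i^2\Big)^{1/2}\le P_l(\mathcal A_l)+\frac18.$$

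**Neighboring temperatures produce similar records.** With $y=2^{-1/(2s)}$,

$$\frac{g_s(i)}{g_{2s}(i)}=\frac{(1+y)y^{i-1}}{1+y^n}\le2.$$

Thus $f=g_{s_l}/g_{s_{l+1}}$ has mean one and variance at most one under $g_{s_{l+1}}$. Its conditional expectation given $W$ is $dP_l/dP_{l+1}$, which has variance at most $\eta$ by (1). So $P_l$ and $P_{l+1}$ are within total variation distance $\sqrt\eta/2$.

It follows that $P_1(\mathcal A_l)\ge1/16$ whenever $l-1\le1/(8\sqrt\eta)$. The blocks are disjoint, so

$$K+1\ge\mathbb E_{P_1}|S|\ge\frac{3}{2048\,\eta}\min\Big\{L,\frac1{8\sqrt\eta}\Big\}.$$

Hence $\eta\ge c'\min\{L/K,K^{-2/3}\}$ for an absolute constant $c'>0$. Since $\log_2(n/K)\le4L$, the result follows. ∎

### A.6 Proof for Theorem 3

*Proof.* By enlarging $C$, we may assume that $K$ exceeds an absolute constant. Put $X=\lceil\log K\rceil$.

**The sampler.** For $j=1,\dots,2X$, split each of $[j-1,j]$ and $[-j,-j+1]$ into $\lceil K/(8j^2)\rceil$ equal strata. A stratum $\Delta$ containing $x$ has length $|\Delta|\le8(1+|x|)^2/K$, and every stratum has length at most $32X^2/K$.

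Draw independent uniform points $\xi_\Delta\in\Delta$. Take negatives at all $T+\xi_\Delta$ and at $T\pm X$, and record these positions together with $T$. The number of negatives is at most $\pi^2K/24+4X+2\le K$.

**The loss.** Fix $\gamma$, with its density $\rho$ and origin from Lemma 1. Let $\mathcal C=[-X,X]$, and define

$$\omega(t,s)=(\rho(t)+\rho(s))\mathbf 1\{t,s\in\mathcal C\},\qquad\omega'(t,s)=1-\mathbf 1\{t,s\in\mathcal C\}.$$

These weights are symmetric and do not vary with $r$. Use the convex loss

$$\ell=\sum_\Delta|\Delta|\,(\omega\ell_2)(T,T+\xi_\Delta)+\sum_\pm(\omega'\ell_2)(T,T\pm X).$$

For any rewards $r$, the quantity

$$-\rho_r(t)\,\partial_f\ell_2(t,s)=\frac{\rho_r(t)\rho_r(s)}{\rho_r(t)+\rho_r(s)}(f(t)-f(s))$$

is antisymmetric in $(t,s)$. The expected derivative of each sum integrates it against a symmetric measure. Hence the loss is consistent.

Now work at $p_\gamma$, with $\mathbb Ef(T)=0$ and $\mathbb Ef(T)^2=1$. Write $\psi_f=\psi^{\rm near}+\psi^{\rm far}$ for the contributions of the two sums, and $\|\cdot\|$ for the $L^2$ norm.

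**Near terms.** We have $\psi^{\rm near}=\mathbf 1_{\mathcal C}(T)(\Sigma_0f(T)-\Sigma_1)$, where

$$\Sigma_0=\sum_\Delta|\Delta|(\rho\mathbf 1_{\mathcal C})(T+\xi_\Delta),\qquad\Sigma_1=\sum_\Delta|\Delta|(f\rho\mathbf 1_{\mathcal C})(T+\xi_\Delta).$$

For $T\in\mathcal C$, the translated strata cover $\mathcal C$. Then $\Sigma_0$ is a Riemann sum of a function with total variation at most two. Since $\mathbb P(T\notin\mathcal C)\le1/K$, we get $|\Sigma_0-1|\le65X^2/K$.

Also, $\mathbb E[\Sigma_1\mid T]=-\int_{\mathcal C^c}f\rho$, whose square is at most $1/K$. Independence gives

$$\operatorname{Var}(\Sigma_1\mid T)\le\frac8K\int(1+|s-T|)^2f(s)^2\rho(s)^2\,ds.$$

By (4) and $\rho\le1$, we have $(1+|s|)^2\rho(s)\le4$ and $\mathbb E(1+|T|)^2\le5$. Since $1+|s-T|\le(1+|s|)(1+|T|)$, the expected conditional variance is at most $160/K$. Therefore

$$\|\psi^{\rm near}-(f\mathbf 1_{\mathcal C})(T)\|\le65X^2/K+\sqrt{161/K}.$$

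**Far terms.** The pairs at distance $X$ with $\omega'=1$ are the pairs $\{t,t^+\}$, where $t^+=t+X\operatorname{sign}t$. The map $t\mapsto t^+$ is a length-preserving bijection from $\mathbb R\setminus\{0\}$ to $\mathcal C^c$. By (4), $\rho(t^+)\le\nu\rho(t)$ with $\nu=e/K$.

Put $a=\rho(t^+)/(\rho(t)+\rho(t^+))\le\nu$. The pair contributes

$$af(t)-af(t^+)\ \text{ if }T=t,\qquad f(t^+)-af(t^+)-(1-a)f(t)\ \text{ if }T=t^+.$$

The leading term $f(t^+)$ gives $(f\mathbf 1_{\mathcal C^c})(T)$. Each of the other four terms has squared norm at most $\nu$, because $a\le\nu$, $\rho(t)a\le\rho(t^+)$ and $\rho(t^+)\le\nu\rho(t)$. Hence

$$\|\psi^{\rm far}-(f\mathbf 1_{\mathcal C^c})(T)\|\le4\sqrt{e/K}.$$

Combining the two estimates, we obtain, uniformly in $f$,

$$1-\operatorname{Corr}^2(\psi_f,f(T))=\min_c\|f(T)-c\psi_f\|^2\le\|f(T)-\psi_f\|^2\le C/K.\qquad∎$$

### A.7 Proof for Theorem 4

*Proof of (a).* Put $R=\lceil\log n\rceil$ and $L=\lfloor\log_Rn\rfloor$. The blocks $\{R^{l-1}+1,\dots,R^l\}$, for $1\le l\le L$, are disjoint and exclude response 1. One of them, $B$, with index $l$, therefore has $\mathbb P(H\mid I=1)\le K/L$, where $H=\{S\cap B\ne\emptyset\}$.

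Let $p$ be the equal mixture of the point mass at 1 and the uniform law on $\{1,\dots,R^l\}$. Then $\beta=p(B)\in[1/4,1/2]$, and

$$\frac{\mathbb P(H,\ I\notin B)}{\beta(1-\beta)}\le\frac83\Big(\frac KL+\frac1R\Big).$$

The left side is continuous in $p$. Perturb $p$ to be positive and strictly decreasing. By (5), its efficiency is at most $3(K/L+1/R)=O(K\log\log n/\log n)$. ∎

*Proof of (b).* Let $u_i=R^i$ and $v_i=-R^{2i}$. For $2\le j\le n$, choose $\gamma_1=2R^{1/2-j}$ and $\gamma_2=R^{1/2-2j}$, so that

$$r_i=\sqrt R\,\big(2R^{i-j}-R^{2(i-j)}\big).$$

As $R\to\infty$, this reward tends to $0$ for $i<j$, to $+\infty$ for $i=j$, and to $-\infty$ for $i>j$. Hence $p(j)\to1$, and the law of $I$ given $I\ne j$ tends to the uniform law on $\{1,\dots,j-1\}$. By (5) with $B=\{j\}$,

$$\operatorname{eff}(p)\le a_j+o(1),\qquad a_j=\frac1{j-1}\sum_{i<j}\mathbb P(j\in S\mid I=i),$$

uniformly over samplers and consistent losses. The budget gives $\sum_{j=2}^n(j-1)a_j\le K(n-1)$, so some $a_j\le2K/n$. Taking $R$ large, depending only on $n$, proves the upper bound.

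For the converse, draw $K$ negatives uniformly without replacement and let $W=S$. Since $p(S)\le1$,

$$\mathbb E\operatorname{Var}(f(I)\mid S)=\binom{n-1}K^{-1}\sum_{|S|=K+1}\frac{\sum_{\{i,j\}\subseteq S}p(i)p(j)(f(i)-f(j))^2}{p(S)}\ge\frac{\binom{n-2}{K-1}}{\binom{n-1}K}\operatorname{Var}f(I).$$

The last ratio equals $K/(n-1)$. ∎
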